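# Learning from Samples and Qualities with an Unknown Quality Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Jourdan and Flammarion (2026) showed that deterministic quality labels improve parametric estimation from $n^{-1/2}$ to $n^{-1}$, even when the quality threshold is unknown. We determine how much of this gain survives when the shape of the good region is also unknown. We consider a symmetric location family in $\mathbb R^d$ whose good samples are those in an unknown convex body with the same centre of symmetry. For every $d\ge2$, the minimax rate is exactly $n^{-1/2-1/(d+1)}$. The lower bound holds for Gaussian samples. It also holds for thresholded log-likelihood rewards with a known threshold and a nearly Gaussian log-concave density. It follows from a square-root law: $m$ nuisance parameters in the reward can force an error of order $\sqrt m/n$. A hinge-loss estimator, computable by linear programming, attains the minimax rate. Constrained maximum likelihood does not. For Gaussian data, the consistent parameters fill a ball of radius $n^{-(3d+1)/(d+1)^2}$, up to a logarithmic factor. When $d\ge5$, constrained maximum likelihood therefore returns the sample mean with probability tending to one.

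## 1 Introduction

A quality label records whether a sample meets some criterion. Jourdan and Flammarion (2026), hereafter JF, study labels of the form $\operatorname{sign}(r_{\theta^\star}(X))$, where the reward $r_{\theta^\star}$ shares its parameter with the law of $X$. Treating the labels as hard constraints, they estimate $\theta^\star$ at rate $\widetilde O(1/n)$. They obtain the same rate when the reward contains an unknown additive constant. A learner seldom knows an evaluator's criterion that precisely. We ask whether the rate, and the method, survive further uncertainty about the reward.

We keep two features of their Gaussian and Laplace examples. The distribution is symmetric about $\theta^\star$, and the good region is a convex body symmetric about $\theta^\star$. Its shape is otherwise unknown. This is the situation under thresholded log-likelihood rewards when the density is only known to be symmetric and log-concave.

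Two observations suggest that the rate $1/n$ might persist. Without labels, an unknown symmetric shape classically costs nothing. With labels, the boundary is observed twice, once on each side of $\theta^\star$, and one only needs to align the two copies. We prove that the rate nevertheless deteriorates polynomially in every dimension $d\ge2$. The labels remain useful, but constrained maximum likelihood loses part of the gain, and all of it when $d\ge5$.

**Gaussian Example.** Let $X_i\sim\mathcal N(\theta^\star,I_d)$, and let the good region be a ball around $\theta^\star$. In dimension one, an unknown symmetric interval is the same as an unknown threshold, so JF's result applies. In higher dimensions three rates separate. The table gives the exponent $a$ in the error $n^{-a}$, ignoring logarithms.

| $d$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Known shape (JF) | 1 | 1 | 1 | 1 | 1 |
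| Unknown shape, minimax | 1 | 5/6 | 3/4 | 7/10 | $\frac12+\frac1{d+1}$ |
| Unknown shape, constrained MLE | 1 | 7/9 | 5/8 | 13/25 | 1/2 |

### 1.1 Contributions

We quantify the cost of an unknown reward model for location estimation from samples and qualities.

1. We convert a classification error $\varepsilon$ into a parameter error $\sqrt{\varepsilon/n}$, whereas JF's linear conversion gives $\varepsilon$. This yields the rate $n^{-1/2-1/(d+1)}$ over all symmetric convex regions, with no smoothness assumption on the density or the boundary.
2. We find the size of the set of consistent parameters for Gaussian data. Constrained maximum likelihood is polynomially suboptimal for all $d\ge2$, and asymptotically ignores the labels for $d\ge5$.
3. We prove a lower bound of order $\sqrt m/n$ for reward models with $m$ nuisance parameters. It matches our upper bounds up to constants, both for convex regions and for regions of each integer smoothness $\beta\ge2$. No finite degree of smoothness restores the rate $1/n$.

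### 1.2 Related Work

**Quality and Preference Feedback.** Jourdan, Yüce and Flammarion (2025) obtained the rate $1/n$ from deterministic preferences, and JF obtained it from quality labels. JF's upper bounds need a class of finite VC dimension, which convex regions do not form when $d\ge2$. Their lower bound has order $1/n$ and involves no nuisance parameter. Our results are consistent with theirs and mark the limit of their threshold-free extension.

**Symmetric Location Models.** Beran (1974) and Stone (1975) showed that a centre of symmetry can be estimated efficiently without knowing the density. Kleijn and Knapik (2012) obtain the rate $1/n$ for a univariate discontinuity with a nuisance density. Castillo and Cator (2011) found a gap between parametric and semiparametric rates for non-differentiable symmetric signals in Gaussian white noise. Our gap is of the same kind, but it occurs for smooth densities and boundaries.

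**Functionals of a Support.** The closest results concern volumes and linear functionals of a support (Korostelev and Tsybakov, 1993; Gayraud, 1997; Baldin and Reiß, 2016; Reiß and Selk, 2017). The exponent $\frac12+\frac1{d+1}$ is known there for the volume of a convex body under uniform sampling. We borrow from this literature both sample splitting and the principle that the variance should be the missing volume divided by $n$.

The lower bounds in that literature let independent boundary bumps change the functional. Symmetric bumps leave the centre fixed, so we need a different argument. We must compare translated mixtures in which every bump is seen twice and from both sides.

## 2 Problem statement

**Parameter Estimation.** Fix $d\ge2$. The samples $X_1,\dots,X_n$ are i.i.d. with density $f(\cdot-\theta^\star)$, where $f$ is even and $\theta^\star\in\mathbb R^d$. We write $B$ for the closed Euclidean unit ball, $B(x,r)=x+rB$, and $|A|$ for the volume of $A$.

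**Quality Feedback.** A *region* is a convex body $K$ with $K=-K$, and $\|\cdot\|_K$ is the norm with unit ball $K$. We observe $Z_i=+1$ (good) if $X_i-\theta^\star\in K$, and $Z_i=-1$ (bad) otherwise. For $L\ge1$, let $\mathcal Q_L$ be the set of pairs $(f,K)$ such that
$$L^{-1}\le |K|\,f(x)\le L\qquad\text{for all }x\in K .$$

**Nearly Gaussian Submodels.** Let $\phi$ be the standard Gaussian density. Fix $R>0$, and let $e^{-\eta}$ be the value of $\phi$ on the sphere of radius $R$. For a density $g$, set $K_g=\{\log g+\eta\ge0\}$.

For an integer $\beta\ge2$, let $\mathcal G_\beta$ consist of the smooth even densities $g$ that equal $\phi$ outside $2RB$ and satisfy $\|g-\phi\|_{C^\beta}\le\zeta$. We fix $\zeta=\zeta(d,R)>0$ so small that every $g\in\mathcal G_2$ satisfies
$$\tfrac12\phi\le g\le2\phi,\qquad \tfrac12I\preceq-\nabla^2\log g\preceq2I,\qquad \tfrac R2B\subseteq K_g\subseteq2RB .$$
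Our lower bounds hold in each of two submodels, where $g$ is unknown and $\eta$ is known:

- the *likelihood model* $(f,K)=(g,K_g)$, which has JF's thresholded log-likelihood reward;
- the *Gaussian model* $(f,K)=(\phi,K_g)$.

Both lie in $\mathcal Q_L$ for some $L=L(d,R)$.

**Goal: The Exact Rate.** We seek the smallest error achievable with a prescribed probability, uniformly over the unknown quantities. Unless stated otherwise, constants $c,C>0$ depend only on $d,L,R,\beta$ and may change between lines.

**Outline.** Section 3 gives the upper bounds, Section 4 analyses hard constraints, and Section 5 gives the matching lower bounds. The appendices contain the proofs.

## 3 Estimators for unknown quality regions

We first learn an approximation of the region. We then place a slightly shrunken copy of it so that the good samples protrude as little as possible.

**Hinge-loss Estimator.** Given a pilot region $P$ and an accuracy $\varepsilon$, set $\gamma=2^{d+2}\varepsilon$ and
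$$\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{i:Z_i=1}\big(\|X_i-\theta\|_P-1+\gamma\big)_+ .\tag{1}$$
To construct a pilot, let $\Pi$ be the convex hull of the good samples in the first half of the data, and take $P=(\Pi-\Pi)/2$. We then apply (1) to the second half.

**Theorem 1.** *Let $\delta\in(0,1)$. Use the pilot above with $\varepsilon=C_0\delta^{-1}n^{-2/(d+1)}$, for a suitable $C_0=C_0(d,L)$. For all $n\ge n_0(d,L,\delta)$, all $(f,K)\in\mathcal Q_L$ and all $\theta^\star$, with probability at least $1-\delta$,*
$$\|\widehat\theta_n-\theta^\star\|_K\le C\delta^{-3/2}\,n^{-\frac12-\frac1{d+1}} .$$

**Computational Cost.** The pilot is the convex hull of at most $n^2$ explicit points, so (1) is a linear program of polynomial size. It uses neither the bad samples nor an estimate of $f$.

**Proof Intuition.** The population objective is convex and symmetric about $\theta^\star$ for every pilot, so errors in the pilot cause no bias. Shrinking the pilot puts enough of its boundary inside $K$ to give curvature of order one. Only a fraction $O(\varepsilon)$ of the samples contributes to the loss, so the gradient noise has order $\sqrt{\varepsilon/n}$.

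### 3.1 Square-root Error-to-parameter Conversion

Theorem 1 is an instance of a result that applies to any pilot.

**Theorem 2.** *Let $(f,K)\in\mathcal Q_L$ and $\delta\in(0,1)$. Let $P$ be a deterministic region with $|P\triangle K|\le\varepsilon|K|$, where $C/(\delta^2n)\le\varepsilon\le c$. With probability at least $1-\delta$, every minimizer of (1) satisfies*
$$\|\widehat\theta_n-\theta^\star\|_K\le \frac C\delta\sqrt{\frac\varepsilon n}.$$

Smaller classes of regions admit better pilots.

**Corollary 3.** *Let $\mathcal K$ be a known class of regions between $\frac R2B$ and $2RB$, with Hausdorff covering numbers $N(\cdot)$. Suppose that $K\in\mathcal K$, that $f\le L$, and that $f\ge1/L$ on $6RB$. Let $\varepsilon_n\to0$ satisfy $\log N(\varepsilon_n)+\log n\le n\varepsilon_n$. For each $\delta\in(0,1)$ and all large $n$, some estimator has error at most $C_\delta\sqrt{\varepsilon_n/n}$ with probability at least $1-\delta$, uniformly in $(\theta^\star,f,K)$. In particular, the error is:*

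1. *$O(\sqrt{m\log n}/n)$ if $\mathcal K$ is a $C$-Lipschitz image of $([-1,1]^m,\|\cdot\|_\infty)$ and $m\log n=o(n)$;*
2. *$O\big(n^{-\frac12-\frac{\beta}{2(\beta+d-1)}}\big)$ if $\mathcal K=\{K_g:g\in\mathcal G_\beta\}$.*

## 4 Constraint-based estimators

JF remove an unknown threshold by keeping each parameter for which some threshold explains the labels. The corresponding set for an unknown region is
$$\mathcal C_n^{\rm sym}=\{\theta:\ \text{for some region }K',\ \theta+K'\text{ contains all good samples and has no bad sample in its interior}\}.$$
Their deterministic quality MLE maximizes the sample likelihood over the feasible set. For Gaussian samples, it is a Euclidean projection $\widehat\theta_n^{\rm DQ}$ of the sample mean $\bar X_n$ onto $\mathcal C_n^{\rm sym}$.

**Theorem 4.** *Let $f=\phi$, $K=RB$ and $t_n=n^{-(3d+1)/(d+1)^2}$. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $n$, with probability at least $1-\delta$,*
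$$B(\theta^\star,c_\delta t_n)\ \subseteq\ \mathcal C_n^{\rm sym}\ \subseteq\ B(\theta^\star,Ct_n\log n).$$
*Consequently:*

1. *If $d\in\{2,3,4\}$, then $c_\delta t_n\le\|\widehat\theta_n^{\rm DQ}-\theta^\star\|\le Ct_n\log n$ with probability at least $1-\delta-o(1)$.*
2. *If $d\ge5$, then $\mathbb P(\widehat\theta_n^{\rm DQ}=\bar X_n)\to1$.*

**Comparison with the Hinge Loss.** The exponents in Theorems 1 and 4 differ by $\frac{(d-1)^2}{2(d+1)^2}$. A hard constraint rejects a wrong centre only when a bad sample falls inside the hull of the good samples and their reflections. For a small shift, this requires a reflected good sample to land unusually close to a bad one. The hinge loss averages over the whole boundary layer and needs no such coincidence.

## 5 Minimax lower bound

The rates of Section 3 cannot be improved, even in the nearly Gaussian submodels.

**Theorem 5.** *Let $\beta\ge2$ be an integer. In both the likelihood model and the Gaussian model, for all large $n$,*
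$$\inf_{\widehat\theta_n}\ \sup_{\theta^\star\in\mathbb R^d,\ g\in\mathcal G_\beta}\ \mathbb P\Big(\|\widehat\theta_n-\theta^\star\|\ge c\,n^{-\frac12-\frac{\beta}{2(\beta+d-1)}}\Big)\ge\frac13 .$$

This matches Corollary 3 for every $\beta$. In the submodels, $\|\cdot\|_K$ and $\|\cdot\|$ are uniformly equivalent. The case $\beta=2$ and Theorem 1 therefore give the minimax rate $n^{-1/2-1/(d+1)}$ over $\mathcal Q_L$, for every $L\ge L(d,R)$.

Theorem 5 follows from a finite-dimensional statement.

**Theorem 6.** *Let $C\le m\le c\,n^{(d-1)/(d+1)}$. There is an affine family $\{g_w:w\in[-1,1]^m\}\subseteq\mathcal G_2$ such that, in both submodels,*
$$\inf_{\widehat\theta_n}\ \sup_{\theta^\star,\,w}\ \mathbb P\Big(\|\widehat\theta_n-\theta^\star\|\ge c\,\frac{\sqrt m}{n}\Big)\ge\frac13 .$$
*Moreover, $\|g_w-\phi\|_{C^\beta}\le C_\beta\, m^{1+\beta/(d-1)}/n$ for every integer $\beta\ge0$.*

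**Lower-bound Intuition.** We divide the boundary into about $m$ antipodal pairs of patches. Each pair is perturbed by a height of order $\varepsilon=m/n$, so it carries $O(1)$ informative samples. A shift by $\tau\varepsilon$ changes a label there with probability of order $\tau$.

If the perturbation is known, the squared Hellinger distance is also of order $\tau$. This is the linear behaviour behind JF's rate. We show that randomizing both the height and the slope of the patch reduces it to $O(\tau^2)$. The shift then cannot be detected reliably until $m\tau^2$ is of order one, that is, until $\tau\varepsilon\asymp\sqrt m/n$.

## 6 Conclusion

An unknown threshold leaves the rate $1/n$ intact, whereas an unknown symmetric convex region changes it to $n^{-1/2-1/(d+1)}$. Labels still give a polynomial gain in every fixed dimension. A convex hinge loss attains that gain, while constrained maximum likelihood loses all of it from dimension five onward.

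We have not optimized the dependence on $d$ or $\delta$, and a logarithmic gap remains in Theorem 4. It would also be useful to choose the margin $\gamma$ from the data, so that a single estimator adapts to the smoothness of the region.

## A Outline

Appendices B, C and D prove the results of Sections 3, 4 and 5. Besides the Brunn–Minkowski inequality, we use four known facts.

**(F1)** The convex hull of $k\ge0$ independent uniform points in a convex body $K$ misses an expected volume of at most $C_d|K|(1+k)^{-2/(d+1)}$. See Bárány and Larman (1988), and Eq. (3.4) of Baldin and Reiß (2016).

**(F2)** Let $h$ range over the ball of radius $r$ of a norm on $\mathbb R^d$. If $\chi_0=0$ and $|\chi_h-\chi_{h'}|\le\|h-h'\|\mathbf 1_S$, then
$$\mathbb E\sup_h\Big|\frac1n\sum_i\chi_h(X_i)-\mathbb E\chi_h(X_1)\Big|\le C_d\,r\sqrt{\mathbb P(X_1\in S)/n}.$$
See van der Vaart (1998), Example 19.7 and Corollary 19.35.

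**(F3)** A bounded subset of $C^\beta(S^{d-1})$ has sup-norm $\varepsilon$-entropy $O(\varepsilon^{-(d-1)/\beta})$ (Kolmogorov and Tikhomirov, 1959).

**(F4)** Let $\mathsf H^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Then $\mathsf H$ is a metric, $\mathsf H^2$ is subadditive over products, and $\mathrm{TV}\le\sqrt2\,\mathsf H$. Suppose two mixtures over a nuisance parameter have locations at distance $t$ and total variation at most $1/3$. Then every estimator errs by at least $t/2$ with probability at least $1/3$ under one of them (Tsybakov, 2009, Chapter 2).

## B Proofs of Section 3

Throughout this appendix, $\theta^\star=0$.

### B.1 Proof of Theorem 2

Take $c$ so small that $\gamma\le1/4$ and $\varepsilon<3^{-d}(1-\varepsilon)$. Then $|K|/2\le|P|\le2|K|$. Define
$$\ell(x)=(\|x\|_P-1+\gamma)_+,\qquad \Lambda(h)=\int_K\ell(x-h)f(x)\,dx .$$

**Comparison of Norms.** Suppose some $x\in P$ has $\|x\|_K>2$. The set $\frac23x+\frac13(P\cap K)$ then lies in $P\setminus K$ and has volume at least $3^{-d}(1-\varepsilon)|K|>\varepsilon|K|$. This is impossible, so $\|\cdot\|_K\le2\|\cdot\|_P$.

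**Curvature.** Let $h=\tau e$, with $\|e\|_P=1$ and $0<\tau\le1/4$. Since $\ell$ and $f\mathbf 1_K$ are even,
$$2(\Lambda(h)-\Lambda(0))=\int_KD(x)f(x)\,dx,\qquad D(x)=\ell(x+h)+\ell(x-h)-2\ell(x)\ge0 .$$
Write Lebesgue measure as $dt\,d\nu$, where $\nu$ is a measure on lines $\{x_0+te\}$ parallel to $e$. Chords of $P/2$ have $t$-length at most $1$. The lines meeting $P/2$ therefore have $\nu$-measure at least $|P/2|\ge2^{-d-1}|K|$.

On such a line, choose $x_0\in P/2$ and put $\varphi(t)=\|x_0+te\|_P$. This function is convex and $1$-Lipschitz, and $\varphi(0)\le1/2$. The positive solution $b$ of $\varphi(b)=1-\gamma$ lies in $[1/4,3/2]$. By convexity, $\varphi\le1-\gamma$ on $[0,b]$, and $\varphi(b+u)\ge1-\gamma+u/6$ for $u\ge0$. Hence
$$\int_{b-\tau}^bD(x_0+te)\,dt\ge\tau^2/12 .$$

Suppose the segment $[b-\tau,b]$ is not contained in $K$. By convexity, $K$ then misses $[b,b+\gamma]$ or $[b-\tau-\gamma,b-\tau]$. Both segments lie in $P$. Such lines thus have $\nu$-measure at most $|P\setminus K|/\gamma\le2^{-d-2}|K|$. Integrating over the remaining lines gives
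$$\Lambda(h)-\Lambda(0)\ge c_1\|h\|_P^2,\qquad c_1=\frac{2^{-d-2}}{24L}.\tag{2}$$

**Fluctuations.** For $\|h\|_P\le\gamma$, let $\chi_h(x)=\mathbf 1_K(x)(\ell(x-h)-\ell(x))$. This function is $1$-Lipschitz in $h$ and vanishes outside $S=K\setminus(1-2\gamma)P$. Since $|S|\le\varepsilon|K|+2d\gamma|P|$, we have $\mathbb P(X_1\in S)\le C\varepsilon$.

Fix $r\le\gamma$. By (F2) and Markov's inequality, with probability at least $1-\delta$,
$$\sup_{\|h\|_P\le r}\Big|\frac1n\sum_i\chi_h(X_i)-\Lambda(h)+\Lambda(0)\Big|\le\frac{C_1r}{\delta}\sqrt{\frac\varepsilon n}.$$
Choose $r=2C_1(c_1\delta)^{-1}\sqrt{\varepsilon/n}$. The lower bound on $\varepsilon$ ensures that $r\le\gamma$. By (2), the objective in (1) is strictly larger on $\{\|h\|_P=r\}$ than at $0$. By convexity, all minimizers lie inside this sphere. The comparison of norms finishes the proof. ∎

### B.2 Proof of Theorem 1

Since $f\ge\mathbf 1_K/(L|K|)$, the density $f$ is a mixture that gives weight $1/L$ to the uniform law on $K$. Thus $\Pi$ contains the hull of $M\sim\mathrm{Bin}(\lfloor n/2\rfloor,1/L)$ uniform points. By (F1), Jensen's inequality and $\mathbb E(1+M)^{-1}\le C/n$,
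$$\mathbb E|K\setminus\Pi|\le C|K|n^{-2/(d+1)} .$$
The set $P=(\Pi-\Pi)/2$ is symmetric and contained in $K$. Brunn–Minkowski gives $|P|\ge|\Pi|$. By Markov's inequality, $|P\triangle K|\le\varepsilon|K|$ with probability at least $1-\delta/2$.

For large $n$, this $\varepsilon$ lies in the range required by Theorem 2. Apply that theorem to the second half at level $\delta/2$, conditionally on the first half. ∎

### B.3 Proof of Corollary 3

Choose $(\theta_1,P)\in\mathbb R^d\times\mathcal K$ such that $\theta_1+P$ labels the first half correctly. With probability $1-o(1)$, this half contains a good sample. In that case $\|\theta_1\|\le4R$ and $\theta_1+P\subseteq6RB$.

Discretize the centre and the region at scale $\varepsilon_n$, and dilate by $1\pm C\varepsilon_n$. This gives at most $C\varepsilon_n^{-d}N(\varepsilon_n)\le e^{Cn\varepsilon_n}$ pairs $A^-\subseteq A^+$ with $|A^+\setminus A^-|\le C\varepsilon_n$, one of which brackets $\theta_1+P$.

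For that pair, the first half avoids $(A^-\setminus K)\cup(K\setminus A^+)$. By a union bound, with probability $1-o(1)$, every avoided set of this form has probability at most $C\varepsilon_n$. These sets lie in $6RB$, so $|(\theta_1+P)\triangle K|\le C\varepsilon_n$.

By Brunn–Minkowski, the even function $\theta\mapsto|(\theta+P)\cap K|$ is maximal at $0$. Hence $|P\triangle K|\le C\varepsilon_n$, and Theorem 2 applies to the second half.

In case 1, $\log N(\varepsilon)\le m\log(C/\varepsilon)$, so we take $\varepsilon_n=Cm\log n/n$. In case 2, the radial derivative of $\log g$ is at most $-R/4$ on $\partial K_g$. The implicit function theorem then bounds the radial function of $K_g$ in $C^\beta$. By (F3), we may take $\varepsilon_n=Cn^{-\beta/(\beta+d-1)}$. ∎

## C Proofs of Section 4

Translate and rescale so that $\theta^\star=0$ and $K=B$. The sample density is bounded above and below on $2B$. Let $G$ be the set of good samples, and put $\epsilon=C_2(\log n/n)^{2/(d+1)}$ with $C_2$ large. Define the event
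$$E=\{\operatorname{conv}G\supseteq(1-\epsilon)B\}.$$

Every cap of $B$ of height $\epsilon$ contains one of $O(\epsilon^{-(d-1)/2})=O(n)$ fixed caps with half its angular radius. Each fixed cap has probability at least $c\epsilon^{(d+1)/2}\ge2\log n/n$. With probability $1-o(1)$ they are all occupied, so $\mathbb P(E)\to1$.

On $E$, a point $\theta$ is feasible exactly when no bad sample is interior to
$$\Pi_\theta=\operatorname{conv}\big(G\cup(2\theta-G)\big).$$
In particular, $\mathcal C_n^{\rm sym}$ is closed.

### C.1 The Inner Ball

Let $0<t<1/2$ and $\|\theta\|\le t/4$. On $E$, we have $\Pi_\theta\subseteq\Pi_0+\frac t2B\subseteq(1+t)\Pi_0$. It suffices to show that $(1+t)\Pi_0$ contains no bad sample.

Such a sample $y$ has $1<\|y\|\le1+t$ and $(1-t)y/\|y\|\in\Pi_0$. Moreover, $\Pi_0$ is determined by the other $n-1$ samples. The probability that $E$ holds and such a sample exists is therefore at most
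$$Cnt\,\sup_{\|e\|=1}p(e),\qquad p(e)=\mathbb P\big((1-t)e\in\Pi_0,\ 0\in\operatorname{int}\Pi_0\big),\tag{3}$$
where $p(e)$ is computed with $n-1$ samples. We bound it by summing over possible facets, as in Rényi and Sulanke (1963).

**The Exit Facet.** The ray $\mathbb R_+e$ leaves $\Pi_0$ at a point $\sum_{i=1}^d\lambda_iv_i$. Here the $\lambda_i$ are convex weights, and the $v_i$ are affinely independent vertices of a facet. The facet does not contain $0$, so the $v_i$ are signed copies of distinct samples.

Write $v_i=(1-z_i)e+w_i$ with $w_i\perp e$. Then
$$\|w_i\|^2\le2z_i,\qquad\sum_i\lambda_iw_i=0,\qquad\sum_i\lambda_iz_i\le t .$$
Order the vertices so that $\lambda_1\ge1/d$. It follows that $z_1\le dt$ and $w_1\in-\sum_{i\ge2}[0,dt/z_i]\,w_i$. Given $v_2,\dots,v_d$, the point $v_1$ is thus confined to a set of volume at most
$$dt\prod_{i\ge2}\frac{dt\,\|w_i\|}{z_i}\le Ct^d\prod_{i\ge2}z_i^{-1/2}.\tag{4}$$

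**The Empty Cap.** The hyperplane through the $v_i$ cuts off a cap of $B$ of height $\kappa<1$. This cap contains $e$ and all the $v_i$, and its interior contains no sample.

Its spherical part has diameter at most $2\sqrt{2\kappa}$. On that part, $1-\langle x,e\rangle=\|x-e\|^2/2\le4\kappa$. By convexity, $z_i\le4\kappa$ for all $i$. The remaining samples therefore avoid the cap with probability at most
$$\exp\big(-cn\kappa^{(d+1)/2}\big)\le\prod_{i\ge2}\exp\big(-c'nz_i^{(d+1)/2}\big).\tag{5}$$

**Summation.** There are at most $(2n)^d$ ordered signed tuples. The slice of $B$ at depth $z$ has volume at most $Cz^{(d-1)/2}$. Combining (4) and (5),
$$p(e)\le Cn^dt^d\Big(\int_0^\infty z^{d/2-1}e^{-c'nz^{(d+1)/2}}dz\Big)^{d-1}\le Ct^dn^{2d/(d+1)} .$$
Hence (3) is at most $Ct^{d+1}n^{(3d+1)/(d+1)}=C(t/t_n)^{d+1}$. This is below $\delta/2$ when $t$ is a sufficiently small multiple of $t_n$.

### C.2 The Outer Ball

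Now set $t=t_n\log n$ and $\omega=t/\sqrt\epsilon$. Since $d\ge2$, the ratio $t/\epsilon$ tends to zero polynomially. In particular, $\omega^2\le t$ for large $n$.

Call a good sample $x$ and a bad sample $y$ a *tight pair* if
$$\|x\|\ge1-t,\qquad\|y\|\le1+t,\qquad\big\|\,x/\|x\|+y/\|y\|\,\big\|\le\omega .$$

**Existence of Tight Pairs.** Fix a spherical cap of radius $1/16$, and pack into it $J\asymp\omega^{-(d-1)}$ disjoint caps $\Gamma$ of diameter $\omega$. For each $\Gamma$, consider the shell of thickness $t$ outside $B$ above $\Gamma$, and the shell of thickness $t$ inside $B$ below $-\Gamma$. These $2J$ sets are disjoint. Each has probability of order $p=t\omega^{d-1}$, and $np\asymp(t/\epsilon)^d\log n\to0$.

With probability $1-o(1)$, the data contain a Poisson sample of mean size $n/2$. For the Poisson sample, the probability that no $\Gamma$ has both its sets occupied is at most $\exp(-cJn^2p^2)$. This tends to zero because
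$$Jn^2p^2\asymp n^2t^{d+1}\epsilon^{-(d-1)/2}\asymp(\log n)^{d+1-\frac{d-1}{d+1}} .$$
Apply this to the caps around a finite $1/16$-net. With probability $1-o(1)$, every unit vector $u$ has a tight pair with $\|y-u\|\le1/8+t$. Assume this event and $E$.

**A Tight Pair Nearly Violates the Constraints.** Let $\Pi^-=\operatorname{conv}(-G)$, and let $\mathsf g$ be its gauge, a convex function with $\Pi^-=\{\mathsf g\le1\}$. For a tight pair, put $e=y/\|y\|$ and write $-x=(1-z)e+w$ with $w\perp e$. Then $z\le2t$ and $\|w\|\le\omega$.

The point $x'=(1-2\epsilon)e-(\sqrt\epsilon/\omega)w$ has norm at most $1-\epsilon$, so it lies in $\Pi^-$. Take the convex combination of $-x$ and $x'$ with weight $\omega/(\omega+\sqrt\epsilon)\le t/\epsilon$ on $x'$. The $w$-components cancel, and the $e$-coordinate is at least $1-4t$. Therefore
$$\mathsf g(y)\le\frac{1+t}{1-4t}\le1+6t .$$

**Exclusion.** Let $2\theta=su$ with $\|u\|=1$ and $s>12t$. Take a tight pair for $u$. Since $\Pi^-\supseteq(1-\epsilon)B$, we have $\mathsf g(y-u)\le1/2$. If $s\le1$, then
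$$\mathsf g(y-2\theta)\le(1-s)(1+6t)+s/2<1 ,$$
so $y$ is interior to $2\theta+\Pi^-\subseteq\Pi_\theta$. If $s>1$, then $\Pi_\theta\supseteq B(u,1-\epsilon)$, whose interior again contains $y$. In both cases $\theta$ is infeasible. Hence $\mathcal C_n^{\rm sym}\subseteq6tB$.

### C.3 Consequences for the Constrained MLE

The projection $\widehat\theta_n^{\rm DQ}$ either equals $\bar X_n$ or lies on the boundary of $\mathcal C_n^{\rm sym}$. On the event of the theorem, its error is therefore at least $\min\{\|\bar X_n-\theta^\star\|,c_\delta t_n\}$.

For $d\le4$ we have $t_n=o(n^{-1/2})$, which gives statement 1. For $d\ge5$ we have $n^{-1/2}=o(t_n)$, so $\bar X_n$ is feasible with probability at least $1-\delta-o(1)$. Since $\delta$ is arbitrary, statement 2 follows. ∎

## D Proofs of Section 5

### D.1 Cutting a Convex Set by a Random Line

The quadratic Hellinger bound rests on the following planar inequality. We use the convention $0/0=0$.

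**Lemma 7.** *Let $Q\subseteq[-1,1]^2$ be convex and let $\tau>0$. Define*
$$Q^\pm_{s,y}=\{(a,b)\in Q:\pm(a+bs-y)\ge0\},\qquad T_{s,y}=\{(a,b):|a+bs-y|\le\tau\}.$$
*For either sign,*
$$\int_{-3}^3\int_{\mathbb R}\frac{|Q^\pm_{s,y}\cap T_{s,y}|^2}{|Q^\pm_{s,y}|}\,dy\,ds\le160\,\tau^2 .$$

*Proof.* Replacing $Q$ by $-Q$ exchanges the signs, so consider $Q^+$. We may assume that $Q$ is compact and has positive area.

Let $h(s)=\max_Q(a+bs)$, which is convex and $1$-Lipschitz. Let $q_s(r)$ be the length of the set of $b$-coordinates of points of $Q$ with $a+bs=h(s)-r$. The function $q_s$ is concave on its support, an interval $[0,W_s]$ with $W_s\le8$. Consequently,
$$F_s(r):=|Q^+_{s,h(s)-r}|=\int_{-\infty}^rq_s\ \ge\ rq_s(r)/2 .$$
By Cauchy–Schwarz and the monotonicity of $F_s$,
$$\frac{(F_s(r)-F_s(r-\tau))^2}{F_s(r)}\le\tau\int_{r-\tau}^r\frac{q_s^2}{F_s}.$$
Integrating over $r$ shows that the inner integral in the lemma is at most $2\tau^2\int_0^8q_s(r)\,dr/r$.

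Let $\omega>0$. Any $(a,b)\in Q$ with $a+bs=h(s)-r$ satisfies $\pm b\omega\le h(s\pm\omega)-h(s)+r$. Thus
$$q_s(r)\le\frac{h(s+\omega)+h(s-\omega)-2h(s)+2r}{\omega}.$$
The second difference of $h$ is nonnegative, and its integral over $\mathbb R$ is at most $2\omega^2$. Taking $\omega=\sqrt r$ gives $\int_{-3}^3q_s(r)\,ds\le14\sqrt r$. The double integral is therefore at most $28\tau^2\int_0^8r^{-1/2}dr\le160\tau^2$. ∎

### D.2 Proof of Theorem 6

**The Family.** Set $\varepsilon=m/n$ and $\rho=C_3m^{-1/(d-1)}$. Let $\{\pm u_1,\dots,\pm u_J\}$ be a maximal symmetric $\rho$-separated subset of the sphere of radius $R$. Choose $C_3$ so that $2J\le m$. The assumed range of $m$ makes $\rho$ and $\varepsilon/\rho^2$ smaller than any required constant. Also,
$$n\varepsilon\rho^{d-1}\le C.\tag{6}$$

Fix a smooth radial function $\psi$ that equals $1$ on $3B$, is supported in $4B$, and has integral zero. Pick unit vectors $v_j\perp u_j$. On $B(u_j,5\rho)$, define
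$$\psi_j(x)=\psi\big((x-u_j)/\rho\big),\qquad s_j(x)=\langle x-u_j,v_j\rangle/\rho .$$
Extend both functions evenly to $D_j=B(u_j,5\rho)\cup B(-u_j,5\rho)$, and by zero elsewhere. For $w_j=(a_j,b_j)\in[-1,1]^2$, set
$$g_w=\phi+\varepsilon\sum_{j=1}^J\psi_j\,(a_j+b_js_j).$$
The remaining $m-2J$ coordinates of $w$ are unused.

Each summand is even and has integral zero. Each $D_j$ meets a bounded number of the others, so $\|g_w-\phi\|_{C^\beta}\le C_\beta\varepsilon\rho^{-\beta}$. This proves the stated norm bound and shows that $g_w\in\mathcal G_2$. Write $K_w=K_{g_w}$. Let $f_w=g_w$ in the likelihood model and $f_w=\phi$ in the Gaussian model.

**The Two Hypotheses.** Draw $w$ uniformly. We compare $\theta^\star=0$ with $\theta^\star=te_1$, where $t=\tau\varepsilon$ and $0<\tau\le1$.

Since $|g_w-\phi|\le C\varepsilon$, there is a shell $\Sigma=\{x:|\|x\|-R|\le C\varepsilon\}$ with the following property. For $x\notin\Sigma$ and every $w$, each of $x$ and $x-te_1$ belongs to $K_w$ exactly when $\|x\|\le R$.

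Partition $\Sigma$ into measurable sets $\Sigma_j\subseteq B(u_j,2\rho)\cup B(-u_j,2\rho)$. Colour the indices with $k_0\le C$ colours so that the sets $D_j$ of each colour are disjoint.

For $0\le k\le k_0$, let $S_k(x)=x-te_1$ if $x$ lies in some $\Sigma_j$ of colour at most $k$, and let $S_k(x)=x$ otherwise. Let $\mathbb P_k$ be the law of the data when $w$ is uniform, the $X_i$ are i.i.d. with density $f_w$, and $X_i$ is labelled good exactly when $S_k(X_i)\in K_w$. These intermediate laws need not belong to the model.

The law $\mathbb P_0$ is the mixture under $\theta^\star=0$. Let $\mathbb Q$ be the mixture under $\theta^\star=te_1$. Given $w$, the laws $\mathbb P_{k_0}$ and $\mathbb Q$ apply the same labelling rule. The location Fisher information of $f_w$ is at most $2I$, so
$$\mathsf H^2(\mathbb P_{k_0},\mathbb Q)\le n\sup_w\mathsf H^2\big(f_w,f_w(\cdot-te_1)\big)\le Cnt^2\le Cm\tau^2 .\tag{7}$$

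**Factorization within One Colour.** Fix $k\ge1$. Reveal every $w_j$ whose colour is not $k$, which can only increase the Hellinger distance. The revealed coordinates and the sample positions have the same joint law under $\mathbb P_{k-1}$ and $\mathbb P_k$. Condition on them.

Each factor $f_w(X_i)$ depends on at most one hidden pair $w_j$, so the hidden pairs remain independent. Let $N_j$ count the samples in $D_j$. Each of their factors varies with $w_j$ by a ratio of at most $e^{C\varepsilon}$. The conditional law $\mu_j$ of $w_j$ therefore has density between $\frac14e^{-C\varepsilon N_j}$ and $\frac14e^{C\varepsilon N_j}$.

For $j$ of colour $k$, the labels of the samples in $D_j$ depend on no hidden pair except $w_j$. This holds because $S_{k-1}$ and $S_k$ move points by at most $\rho$, while the bumps have radius $4\rho$. Labels outside these sets are already determined, and they agree under the two laws. By subadditivity,
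$$\mathsf H^2(\mathbb P_{k-1},\mathbb P_k)\le\sum_{j\text{ of colour }k}\mathbb E\,\mathsf H_j^2 ,\tag{8}$$
where $\mathsf H_j$ is the distance between the two conditional laws of the labels in $D_j$.

**The Bound for One Patch.** Fix such a $j$ and write $w_j=(a,b)$. Let $M_j$ count the samples in $D_j\cap\Sigma$. Only their labels can depend on $(a,b)$, and each of these labels is constant or determined by a half-plane in $(a,b)$.

For a label vector $z$, let $A_z$ and $A'_z$ be the subsets of $[-1,1]^2$ that produce $z$ under $S_{k-1}$ and $S_k$, respectively. Then
$$\mathsf H_j^2\le\sum_z\frac{(\mu_j(A_z)-\mu_j(A'_z))^2}{\mu_j(A_z)+\mu_j(A'_z)}\le Ce^{C\varepsilon N_j}\sum_z\Big(\frac{|A_z\setminus A'_z|^2}{|A_z|}+\frac{|A'_z\setminus A_z|^2}{|A'_z|}\Big).\tag{9}$$

Within $D_j$, the maps $S_{k-1}$ and $S_k$ differ only on $\Sigma_j$. If $X_i\in\Sigma_j$, then both $X_i$ and $X_i-te_1$ lie in one of the balls $B(\pm u_j,3\rho)$, where $\psi_j=1$. On these balls,
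$$x\in K_w\iff a+b\,s_j(x)\ge y_j(x),\qquad y_j(x)=\frac{e^{-\eta}-g^{(j)}(x)}{\varepsilon}.$$
Here $g^{(j)}$ is $g_w$ with $w_j$ set to zero. On $D_j$ it depends only on the revealed coordinates.

Moving $x$ by $te_1$ changes $s_j(x)$ and $y_j(x)$ by at most $C\tau$. The two labels of $X_i$ can therefore differ only when $(a,b)$ lies in the strip
$$T_i=\{(a,b):|a+b\,s_j(X_i)-y_j(X_i)|\le C\tau\}.$$
By Cauchy–Schwarz,
$$\sum_z\frac{|A_z\setminus A'_z|^2}{|A_z|}\le M_j\sum_{i=1}^n\mathbf 1\{X_i\in\Sigma_j\}\sum_z\frac{|A_z\cap T_i|^2}{|A_z|}.\tag{10}$$

We next bound the density of $(s_j,y_j)$. On $B(u_j,3\rho)$, the derivative of $y_j$ in the direction $u_j/R$ is at least $c/\varepsilon$. Indeed, the derivative of $\phi$ is at most $-c$ there, while the perturbation has gradient $O(\varepsilon/\rho)$.

As a function of the coordinates along $u_j$ and $v_j$, the map $(s_j,y_j)$ is thus injective, with Jacobian at least $c/(\rho\varepsilon)$ in absolute value. The other $d-2$ coordinates range over a volume $O(\rho^{d-2})$. By evenness and (6), the image of Lebesgue measure on the two balls has density at most
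$$C\varepsilon\rho^{d-1}\le C/n\qquad\text{on }[-3,3]\times\mathbb R .\tag{11}$$

To take expectations in (10), fix $i$ and condition on all of $w$ and on the samples other than $X_i$. Let $M'$ and $N'$ be the counts $M_j$ and $N_j$ without $X_i$. The other labels cut the square into at most $(1+M')^2$ convex cells $Q$. Up to null sets, the $A_z$ are the pieces $Q^\pm_{s,y}$ with $(s,y)=(s_j(X_i),y_j(X_i))$.

The density of $X_i$ is bounded. Hence (11) and Lemma 7 give
$$\mathbb E\Big[\mathbf 1\{X_i\in\Sigma_j\}\sum_z\frac{|A_z\cap T_i|^2}{|A_z|}\ \Big|\ w,(X_l)_{l\ne i}\Big]\le\frac{C\tau^2}{n}(1+M')^2 .$$
The same argument, applied to the points $X_i-te_1$, handles the second term in (9). Using $M_j\le1+M'$ and $N_j\le1+N'$, and summing over $i$, we obtain
$$\mathbb E\,\mathsf H_j^2\le C\tau^2\,\mathbb E\big[e^{C\varepsilon N'}(1+M')^3\big].$$
Given $w$, both counts are binomial. By (6), $M'$ has mean at most $C$, and $N'$ has mean at most $Cn\rho^d\le C/\varepsilon$. Cauchy–Schwarz bounds the last expectation by a constant, so
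$$\mathbb E\,\mathsf H_j^2\le C\tau^2.\tag{12}$$

**Conclusion.** Combining (7), (8), (12) and the triangle inequality gives
$$\mathsf H(\mathbb P_0,\mathbb Q)\le(k_0+1)\,C\tau\sqrt m .$$
Choose $\tau=c/\sqrt m$ with $c$ small enough that $\mathrm{TV}(\mathbb P_0,\mathbb Q)\le1/3$. The two locations are at distance $t=c\sqrt m/n$, and (F4) proves the theorem. ∎

### D.3 Proof of Theorem 5

Apply Theorem 6 with $m=\lfloor c\,n^{(d-1)/(\beta+d-1)}\rfloor$. For $c$ small and $n$ large, this value lies in the permitted range, and the norm bound gives $g_w\in\mathcal G_\beta$ for all $w$. Finally,
$$\frac{\sqrt m}{n}\asymp n^{-1+\frac{d-1}{2(\beta+d-1)}}=n^{-\frac12-\frac{\beta}{2(\beta+d-1)}} .$$
∎
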